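# Robust Learning of Bounded-Depth Bayesian Networks when Parent Configurations are Rare and Edges are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Bayesian network of bounded depth and in-degree from a misspecified and adversarially contaminated sample, with no condition on the conditional probability tables. We give a polynomial-time estimator whose squared Hellinger error is optimal up to a factor independent of the number of nodes. We then prove the same guarantee when only the layers of the network are known and its edges are not.

## 1 Introduction

Bayesian networks are a standard description of high-dimensional discrete distributions, and their estimation has been studied at least since [7]. With clean data and a known graph, counting frequencies is enough [8]. This paper concerns data that are contaminated and need not follow a network exactly. A Bayesian network on $d$ nodes, with an alphabet $\Sigma$ of size $q\ge2$, is a distribution

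$$P(x)=\prod_{i=1}^d p_i(x_i\mid x_{\mathrm{pa}(i)}),\qquad x\in\Sigma^d. \tag{1.1}$$

It has depth at most $D$ if the nodes are divided into $D$ layers and the parents $\mathrm{pa}(i)$ of each node lie in earlier layers. The observations are

$$X_\ell=X_\ell^\circ\quad(\ell\notin\mathcal O),\qquad X_1^\circ,\dots,X_n^\circ\ \text{i.i.d. from }\mu,\qquad|\mathcal O|\le\eta n. \tag{1.2}$$

Here $\mu$ is any distribution on $\Sigma^d$. An adversary chooses $\mathcal O$ and $\{X_\ell\}_{\ell\in\mathcal O}$ after seeing the clean sample.

We measure error by the squared Hellinger distance $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Let $\mathrm{opt}$ be the minimum of $H^2(\mu,P)$ over the networks under consideration.

Cheng, Diakonikolas, Kane and Stewart [5] asked whether graphical models can be learned from such data in polynomial time, with an error that does not grow with $d$. Their estimator, and the faster one in [6], rely on the following condition.

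**Definition 1.1.** A binary network is *$c$-balanced with minimum parental probability $\alpha$* if all table entries lie in $[c,1-c]$ and every parent configuration $\{x_{\mathrm{pa}(i)}=a\}$ has probability at least $\alpha$.

This condition excludes networks with rare causes, such as the two-layer networks used in medical diagnosis [17].

The following example shows why rare configurations are difficult. Let $u_0,u_1,\dots,u_m$ be independent bits, with $\mathbb Eu_0=\eta/2$ and $\mathbb Eu_i=1/m$ for $i\ge1$. Let $v_i=u_0\vee u_i$, and let $y_i$ be a child of $v_i$. For $m\gg1/\eta$, almost all samples with $v_i=1$ have $u_0=1$, and the adversary can rewrite all samples with $u_0=1$. Yet most of the other samples also meet some configuration $v_i=1$. The adversary thus controls nearly all the data for table entries that cannot be neglected.

We remove both parts of the condition for all networks of bounded depth and in-degree. These networks can have treewidth proportional to $d$, already at depth two and in-degree two.

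A second difficulty is that the graph may be unknown, a case left open in [5]. We obtain a dimension-free error in this case as well, provided that the layers are given. The tables are again arbitrary. Networks of unbounded depth are not settled here.

Section 2 presents the method, result and related work for a known graph. Section 3 does the same for unknown edges. All proofs are in the appendix.

Throughout, $\zeta\in(0,1)$ is a target accuracy and $\delta\in(0,1)$ is a failure probability. The symbol $C$ denotes numerical constants, $\lesssim$ hides such a constant, and $|\cdot|$ is the Euclidean norm on vectors.

## 2 Method, result and related work

In this section the graph is known. Informally, our estimator $\hat Q$ satisfies

$$\mathbb P\left(H^2(\mu,\hat Q)\le C^D(\mathrm{opt}+\eta+\zeta)\right)\ge1-\delta.$$

It solves one semidefinite program per layer and needs neither $\eta$ nor $\mathrm{opt}$ as input.

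### 2.1 Method

Suppose that each node, together with its ancestors, forms a set of at most $r$ nodes. For a distribution $Q$ on the earlier layers and tables $p$ for the next layer, let $Q\otimes p$ denote the joint distribution.

> **Algorithm 1: ROBUST-NETWORK-ESTIMATION I**
>
> **Input:** $\{X_\ell\}_{\ell=1}^n$, the graph and $\zeta$. **Output:** $\hat Q=Q_D$.
>
> Let $Q_0$ be the network with no nodes. For $t=1,\dots,D$:
> 1. $\pi\leftarrow$ COMPUTE-VOTES for layer $t$, with $Q=Q_{t-1}$ and $R=r$.
> 2. $Q_t\leftarrow Q_{t-1}\otimes\text{MEDIAN-TABLES}(\pi)$.

COMPUTE-VOTES finds a distribution over the candidate values of each table entry. It requires the residuals to behave like noise even after multiplication by low-degree polynomials in the earlier layers. These polynomials suppress the few samples that dominate a rare configuration, as $1-u_0$ does in the example above. MEDIAN-TABLES turns the votes into tables.

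#### 2.1.1 COMPUTE-VOTES

Write a sample as $x=(u,y)$, where $u$ contains the earlier layers and $y$ is the current layer. Later layers are ignored.

A set $A$ of earlier nodes is *ancestral* if it contains the parents of its members in the graph of $Q$. A function of $u$ is *$R$-local* if it depends only on $u_A$ for some ancestral set $A$ with $|A|\le R$. Set

$$\tau=10^{-8},\qquad K_0=\lceil4R/\tau\rceil,\qquad K=(K_0+3)R,\qquad N=(2dq+2)^K,$$

and define the grid $\Gamma=\{1/L,2/L,\dots,1\}$ with $L=\lceil dq/\zeta\rceil$.

A *cell* $e=(i,a,b)$ consists of a current node, a parent configuration and a symbol. Put

$$z_e(u)=\mathbf 1[u_{\mathrm{pa}(i)}=a],\qquad I_e(x)=z_e(u)\mathbf 1[y_i=b].$$

Each cell has a finite set $\Theta_e$ of *candidates*, which are $\Gamma$-valued functions of $u$. In this section they are the constant functions. Let $m$ be the number of cells, and let $\mathcal A=\{0\}\cup\{(e,\theta):\theta\in\Theta_e\}$.

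Let $\phi(u)$ list all indicators $\mathbf 1[u_A=a]$ with $A$ ancestral and $|A|\le K$. Its length is at most $N$. For a coefficient vector $g$, write

$$g(u)=\langle g,\phi(u)\rangle,\qquad \|g\|_e^2=\mathbb E_Q[z_e(u)g(u)^2]+\xi|g|^2,\qquad\xi=\frac{\zeta}{mN^3}.$$

Let $u_\ell$ be the earlier layers of $X_\ell$. For a family $c=(c_{e,\theta})$ of coefficient vectors, define $Z_\ell(c)\in\mathbb R^{\mathcal A}$ by $Z_\ell(c)_0=0$ and

$$Z_\ell(c)_{e,\theta}=c_{e,\theta}(u_\ell)\,\frac{I_e(X_\ell)-\theta(u_\ell)z_e(u_\ell)}{\sqrt{\theta(u_\ell)}}.$$

Finally, let $\mathcal E_\pi(c)=\sum_{e,\theta}\pi_{e,\theta}\|c_{e,\theta}\|_e^2$, and let $\mathbf e_0$ be the basis vector of the index $0$.

> **Algorithm 2: COMPUTE-VOTES**
>
> Minimize $\gamma$ over probability vectors $\pi_e$ on $\Theta_e$ and matrices $0\preceq Y_\ell\preceq Y$ indexed by $\mathcal A$, subject to
>
> $$Y_{00}=1,\qquad Y_{0,(e,\theta)}=\pi_{e,\theta},\qquad Y_{(e,\theta),(e,\theta')}=\pi_{e,\theta}\mathbf 1[\theta=\theta'], \tag{2.1}$$
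>
> $$\frac1n\sum_\ell(1-w_\ell)\le\gamma,\qquad w_\ell:=(Y_\ell)_{00}, \tag{2.2}$$
>
> and, for all $c$,
>
> $$\frac1n\sum_\ell Z_\ell(c)^\top Y_\ell Z_\ell(c)\le2\mathcal E_\pi(c),\qquad\Big(\frac1n\sum_\ell\mathbf e_0^\top Y_\ell Z_\ell(c)\Big)^2\le\gamma\,\mathcal E_\pi(c). \tag{2.3}$$
>
> **Return** $\pi$.

The matrix $Y$ relaxes the choice of one candidate per cell, and $Y_\ell$ relaxes the decision to keep sample $\ell$.

The map $Z_\ell$ is linear, and $\mathcal E_\pi$ is a quadratic form whose matrix is linear in $\pi$. Both parts of (2.3) are therefore linear matrix inequalities, the second by a Schur complement. Their coefficients are computable because the $Q$-probability of an assignment to an ancestral set is a product of table entries. We follow the usual convention that semidefinite programs are solved exactly.

#### 2.1.2 MEDIAN-TABLES

> **Algorithm 3: MEDIAN-TABLES**
>
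> For each cell $e$, let $\hat\theta_e\in\Gamma$ be a median of $\pi_e$.
>
> **Return** $\hat p_i(b\mid a)=\hat\theta_{(i,a,b)}\big/\sum_{b'}\hat\theta_{(i,a,b')}$.

We use medians because the program can mix solutions that each discard a different small part of the data. Each such solution may be arbitrarily wrong on a different set of cells, which would ruin an average.

### 2.2 Result

**Assumption 2.1.**

(i) The data follow (1.2).

(ii) The graph is known and has depth at most $D$. Each node together with its ancestors forms a set of at most $r$ nodes.

Here $\mathrm{opt}$ is the minimum over all networks on this graph.

**Theorem 2.1.** *Under Assumption 2.1, let $n\ge(dq)^{Cr^2}\zeta^{-C}\log(2/\delta)$. ROBUST-NETWORK-ESTIMATION I runs in time polynomial in $n$ and returns a network $\hat Q$ on the given graph. With probability at least $1-\delta$,*

$$H^2(\mu,\hat Q)\le C^D(\mathrm{opt}+\eta+\zeta).$$

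**Remark 2.1.** For in-degree $k$, we have $r\le1+k+\dots+k^{D-1}$. For fixed $D$ and $k$, the time and sample size are therefore polynomial in $d$, $q$ and $1/\zeta$. The factor $C^D$ involves neither $k$ nor $q$. For fixed depth and in-degree $O(\log d)$, we still obtain a constant factor in quasi-polynomial time. We have not optimized the numerical constants.

**Remark 2.2.** For fixed $D$, the dependence on $\mathrm{opt}$ and $\eta$ is optimal up to a constant. No network on the graph has error below $\mathrm{opt}$. Also, an adversary can make Bernoulli$(\eta/2)$ data look like Bernoulli$(0)$ data, and these laws have squared Hellinger distance of order $\eta$.

When $\mathrm{opt}=0$, the theorem gives total variation error $O(\sqrt{\eta+\zeta})$. We do not claim optimality in total variation.

### 2.3 Related work

For a balanced network, [5] obtains total variation error $O(\eta\sqrt{\log(1/\eta)}/(\alpha c))$. The estimator of [6] runs in nearly linear time and assumes $\alpha\gtrsim(\eta\sqrt{\log(1/\eta)})^{2/3}c^{-1/3}$. These methods allow any depth. When $c$ and $\alpha$ are constants, they are much faster than ours and sharper in total variation. They give no guarantee once a single parent configuration has probability below $\eta$.

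At depth one, that is, for product distributions, binary tables without restrictions were handled in [9]. A nearly optimal total variation error was obtained in [1]. We know of no earlier polynomial-time estimator with dimension-free error for all networks of depth two and in-degree two.

Rohatgi, Block, Huang, Krishnamurthy and Foster [16] study approximation factors in squared Hellinger distance for sequential models. They obtain a constant factor from the $\rho$-estimator [2], which is not computationally efficient. They also show that next-token methods can lose a factor linear in the sequence length.

Our proof uses several known ideas. Relaxations with a selector variable for each sample appear in [12, 13]. Comparing the data with a reference distribution on low-degree polynomials appears in [10]. Lemma B.2 is a vector-valued analogue of the average sensitivity bound for narrow DNFs [4], and the passage from low sensitivity to low degree is standard [14, 15].

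## 3 Case of unknown edges

We now give the estimator only the layers and a bound $k$ on the in-degree. Informally, it satisfies

$$\mathbb P\left(H^2(\mu,\hat Q)\le C_{D,k,q}(\mathrm{opt}+\eta+\zeta)\right)\ge1-\delta.$$

We do not try to recover the edges, since they are not identifiable without further assumptions.

### 3.1 Method

A cell is now a pair $e=(i,b)$, with $z_e\equiv1$ and $I_e=\mathbf 1[y_i=b]$. Its candidates are all $\Gamma$-valued functions of at most $k$ earlier nodes, so $|\Theta_e|\le(d+1)^kL^{q^k}$. COMPUTE-VOTES is otherwise unchanged.

> **Algorithm 4: ROBUST-NETWORK-ESTIMATION II**
>
> **Input:** $\{X_\ell\}_{\ell=1}^n$, the layers, $k$ and $\zeta$. **Output:** $\hat Q=Q_D$.
>
> Let $Q_0$ be the network with no nodes, and let $r_1=k$. For $t=1,\dots,D$:
> 1. Set $S_t=\lceil(28r_t/\tau)^2\rceil$, $R_t=2^{S_t+1}r_t$ and $r_{t+1}=k(1+qR_t)$.
> 2. $\pi\leftarrow$ COMPUTE-VOTES for layer $t$, with $Q=Q_{t-1}$ and $R=R_t$.
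> 3. $Q_t\leftarrow Q_{t-1}\otimes\text{SELECT-PARENTS}(\pi,Q_{t-1},r_t,S_t)$.

#### 3.1.1 SELECT-PARENTS

The pointwise median of the candidates may depend on all earlier nodes. We keep only the nodes on which many candidates depend, and average over the rest.

Let $\mathrm{An}(\theta)$ be the smallest ancestral set that contains all nodes on which $\theta$ depends. In Algorithm 4 it has at most $r=r_t$ elements, as verified in Section E.2. Put

$$\lambda_{e,j}=\sum_\theta\pi_{e,\theta}\mathbf 1[j\in\mathrm{An}(\theta)].$$

Then

$$\sum_{s\ge1}2^s\sum_{j:\lambda_{e,j}\le2^{-s}}\lambda_{e,j}^2\le2\sum_j\lambda_{e,j}\le2r.$$

Hence some $s\in\{1,\dots,S\}$ satisfies

$$\sum_{j:\lambda_{e,j}\le2^{-s}}\lambda_{e,j}^2\le\frac{2^{1-s}r}{S}. \tag{3.1}$$

> **Algorithm 5: SELECT-PARENTS$(\pi,Q,r,S)$**
>
> For each cell $e$:
> 1. Choose $s(e)\le S$ satisfying (3.1), and put $A_e=\{j:\lambda_{e,j}>2^{-s(e)}\}$.
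> 2. For each assignment $a$ to $A_e$, let $\hat\theta_e(a)\in\Gamma$ be a median of $\theta(u)$, where $\theta\sim\pi_e$ and $u\sim Q(\cdot\mid u_{A_e}=a)$ are independent.
>
> **Return** the parent sets $\bigcup_bA_{(i,b)}$ and the tables $\hat p_i(b\mid u)=\hat\theta_{(i,b)}(u)\big/\sum_{b'}\hat\theta_{(i,b')}(u)$.

Here $\hat\theta_e(u)$ stands for $\hat\theta_e(u_{A_e})$. A parent has at least the weight $\lambda_{e,j}$ of its child, so $A_e$ is ancestral. Moreover, $|A_e|\le2^{s(e)}r$.

### 3.2 Result

**Assumption 3.1.**

(i) The data follow (1.2).

(ii) A division of the nodes into $D$ layers and an integer $k\ge1$ are given.

Here $\mathrm{opt}$ is the minimum over all networks with these layers and in-degree at most $k$.

**Theorem 3.1.** *For all $D,k,q$, there is a constant $C'$ with the following property. Under Assumption 3.1, let $n\ge(2d/\zeta)^{C'}\log(2/\delta)$. ROBUST-NETWORK-ESTIMATION II runs in time polynomial in $n$. It returns a network $\hat Q$ with the given layers and in-degree at most $C'$. With probability at least $1-\delta$,*

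$$H^2(\mu,\hat Q)\le C'(\mathrm{opt}+\eta+\zeta).$$

**Remark 3.1.** The output may have in-degree larger than $k$, and our bound on $C'$ is a tower of exponentials whose height is of order $D$. The theorem establishes polynomial-time learnability and does not give a practical procedure. Three questions remain open: keeping the in-degree at $k$, handling unknown layers, and handling unbounded depth.

### 3.3 Related work

With clean data and a known order, each node can choose its parents separately by maximum likelihood. See [3] for structure learning with agnostic guarantees in Kullback–Leibler divergence. Such guarantees do not imply ours, because an $\eta$-fraction of outliers can make the best Kullback–Leibler error proportional to $\eta d$.

Ising models with an unknown graph are robustly learned in [11] under Dobrushin's condition, which forces the interactions to be weak. Theorem 3.1 allows deterministic dependence, arbitrarily rare events and unbounded out-degree.

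## Appendix A. Key propositions for Theorems 2.1 and 3.1

Sections A–D concern one layer, with the cells of either Section 2 or Section 3. We assume the following.

- $Q$ has positive tables, and each of its nodes lies in an ancestral set of size at most $R$.
- All candidates are $R$-local.
- $M=Q\otimes p$, where $\mathbb E_M[I_e\mid u]=z_e(u)p_e(u)$ for some $p_e\in\Theta_e$.

We keep the name $\mu$ for the marginal of the data distribution on $(u,y)$, and set

$$\varepsilon=24H^2(\mu,M)+\eta+\zeta.$$

A *profile* $\sigma=(\sigma_e)$ is a family of $R$-local functions with values in $\{|\sqrt v-\sqrt{v'}|:v,v'\in\Gamma\}$, such that $\sigma_e=0$ wherever $z_e=0$. Profiles will describe the errors of the estimated tables. Define

$$\Lambda(u)=|\sigma(u)|^2,\qquad G(u)=\frac{\sigma(u)}{\sqrt{1+\Lambda(u)}},\qquad\Delta(\sigma)=\mathbb E_Q|G|^2.$$

Given votes $\pi$, define the set of candidates whose error is at least $\sigma_e$, and their total vote:

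$$J_e(u)=\Big\{\theta\in\Theta_e:\big|\sqrt{\theta(u)}-\sqrt{p_e(u)}\big|\ge\sigma_e(u)\Big\},\qquad F_e(u)=\pi_e(J_e(u)).$$

Let $G^-(u)$ be the vector with entries $G_e(u)\,(1/2-F_e(u))_+$. For coefficient vectors $g=(g_e)$, put

$$\omega(u)=\big|(z_e(u)g_e(u))_e-G(u)\big|+|G^-(u)|.$$

Let $\mathcal F$ consist of all functions $\min(\Lambda,1)$ and $\min(\omega^2,1)$. Here $\sigma$ ranges over all profiles, $\pi$ over all votes, and $g$ over all families with entries in $[-N,N]$.

For $g=(g_e)$, also define

$$\Psi(x;g)=\sum_eg_e(u)\frac{I_e(x)-p_e(u)z_e(u)}{\sqrt{p_e(u)}},\qquad\|g\|^2=\sum_e\|g_e\|_e^2.$$

Given $\mathcal I\subset\{1,\dots,n\}$, write $\hat{\mathbb E}f=n^{-1}\sum_{\ell\in\mathcal I}f(X_\ell)$, and likewise for quantities indexed by $\ell$.

The first proposition is deterministic and serves both theorems. It says that a profile is small if about half of the votes have at least that error.

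**Proposition A.1.** *Suppose that $|\mathcal I|\ge(1-\varepsilon)n$ and*

$$\hat{\mathbb E}\Psi(\cdot;g)^2\le2\|g\|^2,\qquad|\hat{\mathbb E}\Psi(\cdot;g)|\le3\sqrt\varepsilon\,\|g\|\qquad\text{for all }g, \tag{A.1}$$

$$\tfrac12\mathbb E_Q\Phi-\varepsilon\le\hat{\mathbb E}\Phi\le2\mathbb E_Q\Phi+\zeta\qquad\text{for all }\Phi\in\mathcal F. \tag{A.2}$$

*Let $\pi$ be the output of COMPUTE-VOTES. Then $\Delta(\sigma)\lesssim\varepsilon$ for every profile $\sigma$ such that*

$$\mathbb E_Q|G^-|^2\le\tau\Delta(\sigma). \tag{A.3}$$

The second proposition provides the conditions on the sample.

**Proposition A.2.** *Fix $Q$ and $p$, and let $n\ge(|\mathcal A|NL/\zeta)^C\log(2/\delta)$. With probability at least $1-\delta$ over the clean sample, the following holds for every contamination. There is a set $\mathcal I$ with $|\mathcal I|\ge(1-\varepsilon)n$ that satisfies (A.1) and (A.2).*

The third provides (A.3) when the edges are unknown.

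**Proposition A.3.** *Use the cells of Section 3. Suppose that $|\mathrm{An}(\theta)|\le r$ for all candidates, $S\ge(28r/\tau)^2$ and $R\ge2^{S+1}r$. Let $\hat\theta_e$ and $s(e)$ be computed by SELECT-PARENTS. Then, for each $s\le S$,*

$$\sigma^{(s)}_e=\mathbf 1[s(e)=s]\,\big|\sqrt{\hat\theta_e}-\sqrt{p_e}\big|$$

*defines a profile that satisfies (A.3).*

## Appendix B. Auxiliary lemmas

Generate $u\sim Q$ from independent uniform seeds $U_j$, with $u_j$ a function of $U_j$ and $u_{\mathrm{pa}(j)}$. If $A$ is ancestral, then $u_A$ depends only on $U_A$. For a function $f$ of the seeds, let $f^{(j)}$ be its value after $U_j$ is replaced by an independent copy.

**Lemma B.1.** *For nonzero vectors $v$ and $v'$,*

$$\left|\frac v{|v|}-\frac{v'}{|v'|}\right|\le\frac{2|v-v'|}{\max(|v|,|v'|)}.$$

*Proof.* Assume $|v|\ge|v'|$. The left side is at most $|v-v'|/|v|+(|v|-|v'|)/|v|$. ∎

The next lemma controls $G$ even when $\mathbb E\Lambda$ is dominated by rare samples.

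**Lemma B.2.** *If every $\sigma_e$ is $R'$-local, then $\sum_j\mathbb E|G-G^{(j)}|^2\le8R'\Delta(\sigma)$.*

*Proof.* Let $\Lambda_j$ be the sum of $\sigma_e^2$ over the cells whose ancestral set contains $j$. Then $\sum_j\Lambda_j\le R'\Lambda$. Since $\sigma_e\ge0$, we also have $|\sigma-\sigma^{(j)}|^2\le\Lambda_j+\Lambda_j^{(j)}$. Lemma B.1, applied to $(1,\sigma)$ and $(1,\sigma^{(j)})$, gives

$$|G-G^{(j)}|^2\le\frac{4\Lambda_j}{1+\Lambda}+\frac{4\Lambda_j^{(j)}}{1+\Lambda^{(j)}}.$$

Take expectations and sum over $j$. ∎

**Lemma B.3.** *For every profile, there are functions $g_e(u)$ such that*

$$\sum_e\mathbb E_Q[z_eg_e^2]\le\Delta(\sigma),\qquad\sum_e\mathbb E_Q(z_eg_e-G_e)^2\le\tau\Delta(\sigma).$$

*Moreover, if $\kappa$ is $3R$-local and $|\kappa|\le1$, then $\kappa g_e$ has a coefficient vector with entries in $[-N,N]$.*

*Proof.* We use the Efron–Stein decomposition $G=\sum_TG_T$ in the seeds [15, Chapter 8]. Its terms are orthogonal, and

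$$G_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\mathbb E[G\mid U_{T'}],\qquad\sum_j\mathbb E|G-G^{(j)}|^2=2\sum_T|T|\,\mathbb E|G_T|^2.$$

By Lemma B.2,

$$\sum_{|T|>K_0}\mathbb E|G_T|^2\le\frac{4R\Delta(\sigma)}{K_0}\le\tau\Delta(\sigma).$$

Put $(g_e)_e=\sum_{|T|\le K_0}\mathbb E[G_T\mid u]$. Both inequalities follow from Jensen's inequality, because $G$ is a function of $u$ and $z_eG_e=G_e$.

Given $u$, the seeds are independent, and the law of $U_j$ depends only on $(u_j,u_{\mathrm{pa}(j)})$. Thus $g_e$ is a sum of at most $(d+1)^{K_0}$ functions, each $K_0R$-local and bounded by $2^{K_0}$. After multiplication by $\kappa$, each of them is $K$-local. Expanding them in indicators gives coefficients of size at most $(2d+2)^{K_0}\le N$. ∎

**Lemma B.4.** *Let $\hat p$ be obtained by normalizing $\hat\theta$, as in Algorithm 3 or 5. Suppose that*

$$\sum_ez_e\big(\sqrt{\hat\theta_e}-\sqrt{p_e}\big)^2=\sum_s|\sigma^{(s)}|^2$$

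*for some profiles $\sigma^{(s)}$. Then $H^2(Q\otimes\hat p,M)\le3\sum_s\Delta(\sigma^{(s)})$.*

*Proof.* Let $H_i^2(u)$ be the squared Hellinger distance between the two conditional laws of $y_i$. Lemma B.1 gives $\sum_iH_i^2\le2\sum_s|\sigma^{(s)}|^2$. Therefore

$$H^2(Q\otimes\hat p,M)=\mathbb E_Q\Big[1-\prod_i(1-H_i^2)\Big]\le\sum_s\mathbb E_Q\min\big(1,2|\sigma^{(s)}|^2\big).$$

Finally, $\min(1,2v)\le3v/(1+v)$ for $v\ge0$. ∎

## Appendix C. Proof of Proposition A.1

We construct a test on which the residuals of the candidates and the residuals of $p$ differ by a drift. The average drift is small because both residuals pass the test. It is also at least a constant multiple of $\Delta(\sigma)$, up to small errors.

Write $\Delta=\Delta(\sigma)$ and $B=\Delta+\zeta$. We repeatedly use the Cauchy–Schwarz inequality for positive semidefinite matrices.

### C.1 Step 1: the optimal value

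Let $v\in\{0,1\}^{\mathcal A}$ indicate the indices $0$ and $(e,p_e)$. Take $Y=vv^\top$ and $Y_\ell=\mathbf 1[\ell\in\mathcal I]Y$. For $g_e=c_{e,p_e}$, we have $v^\top Z_\ell(c)=\Psi(X_\ell;g)$ and $\mathcal E_\pi(c)=\|g\|^2$. By (A.1), this point is feasible with $\gamma=9\varepsilon$.

From now on, $(\pi,Y,Y_\ell,\gamma)$ denotes the optimal solution. In particular, $\gamma\le9\varepsilon$.

### C.2 Step 2: the test

Take $g$ from Lemma B.3. By (A.3), $\mathbb E_Q\omega^2\le4\tau\Delta$. Hence (A.2) gives

$$\nu:=\hat{\mathbb E}\min(\omega^2,1)\le8\tau\Delta+\zeta. \tag{C.1}$$

Define

$$\kappa_{e,\theta}(u)=\frac{\sigma_e(u)}{p_e(u)-\theta(u)}\quad\text{if }\sigma_e(u)>0\text{ and }\theta\in J_e(u),$$

and $\kappa_{e,\theta}(u)=0$ otherwise. By the definition of $J_e$, we have $|\kappa_{e,\theta}|\le1/(\sqrt{p_e}+\sqrt\theta)$. Thus $\sqrt\theta\,\kappa_{e,\theta}$ and $\sqrt{p_e}\,\kappa_{e,\theta}$ are $3R$-local and bounded by one.

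Lemma B.3 gives coefficient vectors, with entries in $[-N,N]$, such that

$$c_{e,\theta}(u)=\sqrt{\theta(u)}\,\kappa_{e,\theta}(u)g_e(u),\qquad c^*_{e,\theta}(u)=\sqrt{p_e(u)}\,\kappa_{e,\theta}(u)g_e(u).$$

Since $\xi mN^3=\zeta$, we have $\mathcal E_\pi(c)\le B$ and $\mathcal E_\pi(c^*)\le B$.

Let $Z_\ell=Z_\ell(c)$. Define $Z^*_\ell$ by $(Z_\ell^*)_0=0$ and

$$(Z^*_\ell)_{e,\theta}=c^*_{e,\theta}\,\frac{I_e-p_ez_e}{\sqrt{p_e}},$$

with all functions evaluated at $X_\ell$. The outcomes $I_e$ cancel in the difference:

$$(Z_\ell-Z^*_\ell)_{e,\theta}=\sigma_ez_eg_e\,\mathbf 1[\theta\in J_e]. \tag{C.2}$$

The drift is $\Xi_\ell=\mathbf e_0^\top Y_\ell(Z_\ell-Z_\ell^*)$.

### C.3 Step 3: upper bounds on the drift

By (2.3), $\hat{\mathbb E}Z_\ell^\top Y_\ell Z_\ell\le2B$. Subtracting the at most $\varepsilon n$ terms outside $\mathcal I$ from the full sum, (2.3) also gives

$$|\hat{\mathbb E}\,\mathbf e_0^\top Y_\ell Z_\ell|\le\sqrt{\gamma B}+\sqrt{2\varepsilon B}.$$

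We turn to $Z_\ell^*$. For $v\in\mathbb R^{\mathcal A}$, put $g^v_e=\sum_\theta v_{e,\theta}c^*_{e,\theta}$, so that $v^\top Z^*_\ell=\Psi(X_\ell;g^v)$. Write $Y$ as a finite sum $\sum_vvv^\top$. By (2.1), $\sum_v\|g^v\|^2=\mathcal E_\pi(c^*)$. Therefore (A.1) gives

$$\hat{\mathbb E}\,Z_\ell^{*\top}YZ^*_\ell\le2B.$$

Next take $v=Y\mathbf e_0$. Then $g^v_e=\sum_\theta\pi_{e,\theta}c^*_{e,\theta}$, and $\|g^v\|^2\le B$ by convexity. By (A.1),

$$|\hat{\mathbb E}\,\mathbf e_0^\top YZ^*_\ell|\le3\sqrt{\varepsilon B}.$$

Since $0\preceq Y-Y_\ell\preceq Y$, we have

$$|\mathbf e_0^\top(Y-Y_\ell)Z^*_\ell|\le\sqrt{1-w_\ell}\,\sqrt{Z_\ell^{*\top}YZ^*_\ell}.$$

By (2.2), applying $\hat{\mathbb E}$ to the right side gives at most $\sqrt{2\gamma B}$.

Lastly, $\Xi_\ell^2\le2Z_\ell^\top Y_\ell Z_\ell+2Z_\ell^{*\top}YZ_\ell^*$. These bounds together give

$$|\hat{\mathbb E}\,\Xi_\ell|\lesssim\sqrt{\varepsilon B},\qquad\hat{\mathbb E}\,\Xi_\ell^2\le8B. \tag{C.3}$$

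### C.4 Step 4: a lower bound on the drift

Let $\mathcal J$ be the set of $\ell\in\mathcal I$ for which $w_\ell<15/16$ or $\omega(u_\ell)>1/20$. By Markov's inequality,

$$|\mathcal J|/n\le16\gamma+400\nu.$$

Fix $\ell\in\mathcal I\setminus\mathcal J$. Let $\chi_e\in\{0,1\}^{\mathcal A}$ indicate the pairs $(e,\theta)$ with $\theta\in J_e(u_\ell)$, and put $\beta_e=\mathbf e_0^\top Y_\ell\chi_e$. By (2.1), $\mathbf e_0^\top Y\chi_e=\chi_e^\top Y\chi_e=F_e\le1$. Hence $|\beta_e|\le1$ and

$$\beta_e\ge F_e-\sqrt{1-w_\ell}\ge\tfrac14-\big(\tfrac12-F_e\big)_+.$$

By (C.2),

$$\Xi_\ell=\sum_e\sigma_eG_e\beta_e+\sum_e\sigma_e(z_eg_e-G_e)\beta_e\ge\frac{\Lambda}{4\sqrt{1+\Lambda}}-\sqrt\Lambda\,\omega.$$

If $\Lambda\le1$, use $\sqrt\Lambda\,\omega\le\Lambda/20+5\omega^2$. If $\Lambda>1$, use $\omega\le1/20$. Since $1/(4\sqrt2)-1/20\ge1/8$, both cases give

$$\Xi_\ell\ge\tfrac18\min(\Lambda,1)-5\min(\omega^2,1). \tag{C.4}$$

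### C.5 Step 5: conclusion

Sum (C.4) over $\mathcal I\setminus\mathcal J$. On $\mathcal J$, use Cauchy–Schwarz and the second bound in (C.3). This gives

$$\hat{\mathbb E}\,\Xi_\ell\ge\frac18\hat{\mathbb E}\min(\Lambda,1)-\frac{|\mathcal J|}{8n}-5\nu-\sqrt{\frac{8B|\mathcal J|}n}.$$

By (A.2), $\hat{\mathbb E}\min(\Lambda,1)\ge\Delta/2-\varepsilon$. Using the first bound in (C.3), we obtain

$$\frac\Delta{16}\le55\nu+\sqrt{3200\nu B}+C\big(\varepsilon+\sqrt{\varepsilon B}\big).$$

By (C.1) and $\zeta\le\varepsilon$, the right side is at most

$$(440\tau+160\sqrt\tau)\Delta+C\big(\varepsilon+\sqrt{\varepsilon\Delta}\big).$$

Since $440\tau+160\sqrt\tau<1/32$, it follows that $\Delta\lesssim\varepsilon$. ∎

## Appendix D. Proofs of Propositions A.2 and A.3

### D.1 Proof of Proposition A.2

Write $H^2=H^2(\mu,M)$, and let $\Omega=\{x:M(x)/2\le\mu(x)\le2M(x)\}$. Outside $\Omega$, we have $\max(\mu,M)\le12(\sqrt\mu-\sqrt M)^2$. On $\Omega$, we have $(\mu-M)^2/M\le6(\sqrt\mu-\sqrt M)^2$. Hence

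$$\mu(\Omega^c)\le24H^2,\qquad M(\Omega^c)\le24H^2,\qquad\sum_x\frac{(\mathbf 1_\Omega\mu-M)^2}M\le36H^2. \tag{D.1}$$

Under $M$, the nodes of $y$ are independent given $u$. The indicators $I_e$ that belong to one node have disjoint supports. Thus $\mathbb E_M\Psi=0$ and $\mathbb E_M\Psi^2\le\sum_e\mathbb E_Q[z_eg_e^2]$. With (D.1) and Cauchy–Schwarz, this gives

$$\mathbb E_\mu[\mathbf 1_\Omega\Psi^2]\le2\sum_e\mathbb E_Q[z_eg_e^2],\qquad|\mathbb E_\mu[\mathbf 1_\Omega\Psi]|\le6H\|g\|. \tag{D.2}$$

For any function $\Phi$ of $u$ with values in $[0,1]$, we also have

$$\tfrac12\mathbb E_Q\Phi-12H^2\le\mathbb E_\mu[\mathbf 1_\Omega\Phi]\le2\mathbb E_Q\Phi. \tag{D.3}$$

We now pass to the clean sample. Write $\Psi(x;g)=\langle g,V(x)\rangle$, where $V$ has at most $mN$ entries, each bounded by $\sqrt L$. Apply Hoeffding's inequality to the entries of $\mathbf 1_\Omega V$ and $\mathbf 1_\Omega VV^\top$. With probability at least $1-\delta/2$, the following hold for all $g$:

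- the sample mean of $\mathbf 1_\Omega\Psi^2$ is within $\xi|g|^2$ of its expectation;
- the sample mean of $\mathbf 1_\Omega\Psi$ is within $\sqrt{\zeta\xi}\,|g|$ of its expectation.

The logarithm of the number of profiles is at most $m(R\log(d+1)+2q^R\log L)$, and $q^R\le N$. For a fixed profile, $\min(\omega^2,1)$ is $2$-Lipschitz in $(g,\pi)$ with respect to the $\ell_1$ norm. Hence $\mathcal F$ has a uniform $\zeta/3$-net whose log-cardinality is polynomial in $|\mathcal A|NL/\zeta$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, the sample mean of $\mathbf 1_\Omega\Phi$ is within $\zeta$ of its expectation for all $\Phi\in\mathcal F\cup\{1\}$.

On these two events, take $\mathcal I=\{\ell\notin\mathcal O:X_\ell^\circ\in\Omega\}$. Then $|\mathcal I|\ge(1-\varepsilon)n$, and (D.3) gives (A.2). The first part of (A.1) follows from (D.2). Removing $\mathcal O$ changes the sample mean of $\mathbf 1_\Omega\Psi$ by at most $\sqrt{2\eta}\,\|g\|$. Therefore

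$$|\hat{\mathbb E}\Psi|\le\big(6H+\sqrt\zeta+\sqrt{2\eta}\big)\|g\|\le3\sqrt\varepsilon\,\|g\|.\qquad∎$$

### D.2 Proof of Proposition A.3

Fix $s$, and write $\sigma=\sigma^{(s)}$ and $\Delta=\Delta(\sigma)$. Set $R'=2^{s+1}r$ and $W=2^{1-s}r/S$. Then

$$WR'=4r^2/S\le(\tau/14)^2.$$

Each nonzero $\sigma_e$ depends only on $A_e\cup\mathrm{An}(p_e)$. It is therefore $R'$-local, and $\sigma$ is a profile.

Consider a cell with $s(e)=s$. Let $F^+(u)$ and $F^-(u)$ be the $\pi_e$-probabilities of $\theta(u)\ge\hat\theta_e(u)$ and of $\theta(u)\le\hat\theta_e(u)$, respectively. For each $u$, one of these two events implies $\theta\in J_e(u)$. Thus $F_e\ge\min(F^+,F^-)$.

Since $A_e$ is ancestral, the law of $u$ given $U_{A_e}$ is $Q(\cdot\mid u_{A_e})$. The choice of the median then gives $\mathbb E[F^\pm\mid U_{A_e}]\ge1/2$. With $f^\pm=F^\pm-\mathbb E[F^\pm\mid U_{A_e}]$, we obtain

$$\big(\tfrac12-F_e\big)_+^2\le(f^+)^2+(f^-)^2. \tag{D.4}$$

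Let $f$ be either $f^+$ or $f^-$. Then $|f|\le1$. For $j\notin A_e$, changing $U_j$ affects only the candidates with $j\in\mathrm{An}(\theta)$, so $|f-f^{(j)}|\le\lambda_{e,j}$.

Reveal the seeds outside $A_e$ one at a time. This writes $f=\sum_{j\notin A_e}f_j$ as a sum of martingale differences. Each satisfies $|f_j|\le\lambda_{e,j}$, and averaging $f_j$ over $U_j$ gives zero. Since $(fG_e^2)^{(j)}$ does not involve $U_j$,

$$\mathbb E[f^2G_e^2]=\sum_{j\notin A_e}\mathbb E\big[f_j\big(fG_e^2-(fG_e^2)^{(j)}\big)\big]\le\sum_{j\notin A_e}\lambda_{e,j}\,\mathbb E\big[\lambda_{e,j}G_e^2+|G_e-G_e^{(j)}|\,(G_e+G_e^{(j)})\big].$$

By (3.1) and Cauchy–Schwarz, this is at most

$$W\,\mathbb EG_e^2+2\Big(W\,\mathbb EG_e^2\sum_j\mathbb E(G_e-G_e^{(j)})^2\Big)^{1/2}.$$

Sum over both signs and all such cells. Using (D.4), Cauchy–Schwarz and Lemma B.2, we get

$$\mathbb E_Q|G^-|^2\le2\big(W+2\sqrt{8WR'}\big)\Delta\le14\sqrt{WR'}\,\Delta\le\tau\Delta.\qquad∎$$

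## Appendix E. Proofs of Theorems 2.1 and 3.1

Every distribution $v$ on $\Sigma$ is within total variation distance $q/L$ of a distribution with entries in $\Gamma$. To see this, give the symbol $b$ mass $(1+\lfloor(L-q)v_b\rfloor)/L$, and distribute the remainder in multiples of $1/L$.

Apply this rounding to an optimal network. Since $H^2$ is at most the total variation distance, we obtain a network $P$ on the same graph, with entries in $\Gamma$, such that

$$H^2(\mu,P)\le2\,\mathrm{opt}+2\zeta.$$

Let $\mu_t$ and $P_t$ be the marginals on the first $t$ layers, and let $p$ denote the tables of $P$ in layer $t$. We apply Section A to layer $t$ with $M_t=Q_{t-1}\otimes p$ and

$$\varepsilon_t=24H^2(\mu_t,M_t)+\eta+\zeta.$$

### E.1 Proof of Theorem 2.1

**Confirming (A.1) and (A.2).** The network $Q_{t-1}$ depends on the sample. However, it is determined by the medians, so it takes at most $L^{dq^r}$ values. We apply Proposition A.2 with a union bound over these values and over $t$. Since $N=(dq)^{O(r^2)}$ and $|\mathcal A|\le1+dq^rL$, the stated sample size suffices. The programs have size polynomial in $n$.

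**Confirming (A.3).** Take the profile $\sigma_e=z_e\,|\sqrt{\hat\theta_e}-\sqrt{p_e}|$. If $\hat\theta_e\ge p_e$, then $J_e$ contains every $\theta\ge\hat\theta_e$. Otherwise it contains every $\theta\le\hat\theta_e$. Thus $F_e\ge1/2$ and $G^-=0$.

**Combining the layers.** Proposition A.1 and Lemma B.4 give $H^2(Q_t,M_t)\lesssim\varepsilon_t$. By the triangle inequality, $H^2(\mu_t,Q_t)\lesssim\varepsilon_t$. Since $H(P_t,M_t)=H(P_{t-1},Q_{t-1})$, we also have

$$H(\mu_t,M_t)\le2H(\mu,P)+H(\mu_{t-1},Q_{t-1}).$$

Therefore

$$H^2(\mu_t,Q_t)\lesssim H^2(\mu_{t-1},Q_{t-1})+\mathrm{opt}+\eta+\zeta. \tag{E.1}$$

The theorem follows by induction, starting from $H^2(\mu_0,Q_0)=0$. ∎

### E.2 Proof of Theorem 3.1

**Confirming locality.** The parent set chosen for a node in layer $t$ is ancestral and has at most $qR_t$ elements. The numbers $R_t$ increase with $t$. Hence every node of $Q_t$ lies in an ancestral set of size at most $1+qR_t$. Every candidate in layer $t+1$ then satisfies $|\mathrm{An}(\theta)|\le r_{t+1}\le R_{t+1}$. All of $r_t$, $S_t$ and $R_t$ are bounded in terms of $D,k,q$.

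**Confirming (A.1) and (A.2).** For fixed $D,k,q$, both $N$ and $|\mathcal A|$ are polynomial in $d/\zeta$. So is the logarithm of the number of possible networks $Q_{t-1}$, which is at most

$$dq\big(R_D\log(d+1)+q^{R_D}\log L\big).$$

Proposition A.2 and a union bound apply as before. The conditional law of each $\theta(u)$ in SELECT-PARENTS is computed by enumerating the assignments to $\mathrm{An}(\theta)$. The running time is therefore polynomial.

**Confirming (A.3).** Proposition A.3 gives (A.3) for each of the profiles $\sigma^{(1)},\dots,\sigma^{(S_t)}$.

**Combining the layers.** Proposition A.1 and Lemma B.4 give $H^2(Q_t,M_t)\lesssim S_t\varepsilon_t$. Thus (E.1) holds with an additional factor $S_t$. By induction,

$$H^2(\mu,\hat Q)\le C^D\Big(\prod_{t=1}^DS_t\Big)(\mathrm{opt}+\eta+\zeta).$$

The factor depends only on $D$, $k$ and $q$. ∎
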